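# How much can stochastic Newton methods gain in estimating the geometric median?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Newton algorithms for the geometric median were introduced because averaged stochastic gradient algorithms can behave poorly on ill-conditioned distributions. Both have the same limit law, so any gain must appear at finite sample sizes. We determine the largest possible gain. For every atomless distribution that is not concentrated on a line, an accuracy that any estimator attains locally uniformly with $N$ observations is attained, up to an absolute constant, by a plain stochastic gradient algorithm with about $N^{4/3}$ observations. The exponent $4/3$ is optimal. We construct distributions with condition number $\kappa$ on which the stochastic Newton algorithm of Godichon-Baggioni and Lu needs about $\kappa^3$ observations, while stochastic gradient algorithms need about $\kappa^4$, even with adaptive steps and arbitrary averaging weights. The dimension is fixed, and the bounds match up to logarithmic factors.

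## 1 Introduction

The geometric median is a robust location parameter that can be estimated without storing the data. The standard online estimate is the averaged stochastic gradient algorithm (ASGD) of Cardot, Cénac and Zitt [4], which is asymptotically efficient. Its $L^q$ rates are given in [10]. Non-asymptotic confidence balls are given in [3], from a rank that depends on the distribution. Deviation bounds for the offline median can be found in [19].

Godichon-Baggioni and Lu [11] observed that ASGD can be slow when the distribution is close to a straight line. Building on [2], they proposed a stochastic Newton algorithm (SN), proved that it is also asymptotically efficient, and found in simulations that it can be much more accurate. General Newton schemes and non-asymptotic upper bounds are developed in [12, 13]. These results do not say whether a better tuning of the gradient algorithm would remove the advantage, nor how large the advantage can be.

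The closest work on such questions concerns general convex problems. Zhu, Chatterjee, Duchi and Lafferty [21] measure the difficulty of a single instance by a modulus of continuity, for a Gaussian gradient oracle, and give an adaptive algorithm in dimension one. Jiang and Pananjady [15] show on quadratic examples that averaged stochastic approximation can be far from optimal at finite sample sizes. They give a nearly optimal variance-reduced method for smooth, strongly convex objectives, beyond a sample size that depends on regularity constants. We know of no earlier comparison for the geometric median that holds uniformly over all distributions.

We give such a comparison and show that it is sharp. First, no method can reduce the sample size $n$ of a simple gradient algorithm below $n^{3/4}$, up to logarithms. This bound involves no moment, inverse moment or eigenvalue of the distribution. Second, there are distributions satisfying the assumptions of [11] on which SN achieves this reduction against a large class of gradient algorithms, including tuned versions of ASGD.

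Section 2 presents the framework and the benchmark. The main results are stated in Section 3, and Section 4 draws consequences for confidence intervals and tests. Section 5 contains the proofs.

## 2 Framework

### 2.1 General framework

Let $X,X_1,X_2,\dots$ be independent with law $P$ on $\mathbb R^p$, $p\ge2$. The geometric median $m=m(P)$ minimizes
$$G(h)=\mathbb E\big[\|X-h\|-\|X\|\big].$$
We make two assumptions.

* **Assumption 1.** $P$ has no atom.
* **Assumption 2.** $P$ is not concentrated on a straight line.

The function $G$ is then convex, coercive, $1$-Lipschitz and differentiable, and $m$ is unique [16]. In [11], Assumption 1 is replaced by a stronger condition, which can hold only if $p\ge7$.

* **Assumption 1′.** $\sup_h\mathbb E\|X-h\|^{-6}<\infty$.

We write
$$u_h=\frac{X-h}{\|X-h\|},\qquad \Pi_h=I_p-u_hu_h^T,\qquad \Sigma(h)=\mathbb E[u_hu_h^T].$$
Then $\nabla G(h)=-\mathbb E[u_h]$. Under Assumption 1′, the Hessian is $H(h)=\mathbb E[\Pi_h/\|X-h\|]$. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from one occurrence to the next.

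### 2.2 Some recalls on the gradient and Newton algorithms

A stochastic gradient algorithm is a recursion
$$m_{k+1}=m_k+\gamma_k\frac{X_{k+1}-m_k}{\|X_{k+1}-m_k\|},\tag{1}$$
where $\gamma_k>0$ may depend on $X_1,\dots,X_k$. ASGD and its weighted versions return a convex combination of $m_0,\dots,m_n$.

The SN algorithm of [11] is
$$\hat m_{k+1}=\hat m_k+S_k^{-1}\frac{X_{k+1}-\hat m_k}{\|X_{k+1}-\hat m_k\|},\qquad
S_k=H_0+\sum_{i=1}^k\left(\frac{\|X_i-\hat m_{i-1}\|}{\alpha_i^2}\phi_i\phi_i^T+\frac{c_\beta}{i^\beta}Z_iZ_i^T\right).\tag{2}$$
Here the $Z_i$ are independent standard Gaussian vectors, $\alpha_i=1/(i\ln(i+1))$, $c_\beta>0$, and $\beta\in(0,1/2)$ is fixed. The vector $\phi_i$ is the increment of the gradient of $h\mapsto\|X_i-h\|$ between $\hat m_{i-1}$ and $\hat m_{i-1}+\alpha_iZ_i$.

### 2.3 How to measure the best attainable accuracy

At a single law $P$, the constant estimator $m(P)$ is perfect. As usual in local minimax theory [7, 8, 21], we therefore ask an estimator to work also for reweightings of $P$ that $N$ observations cannot reliably distinguish from $P$. Let
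$$\mathcal V_N(P)=\Big\{Q:\ \tfrac12\le \tfrac{dQ}{dP}\le2,\ \ \mathbb E_P\big[(\tfrac{dQ}{dP}-1)^2\big]\le\tfrac1{2N}\Big\},\qquad
\omega_P(N)=\sup_{Q\in\mathcal V_N(P)}\|m(Q)-m(P)\|.$$
These reweightings preserve Assumptions 1, 1′ and 2. An estimator based on $N$ observations *has accuracy $t$ near $P$* if, under each $Q\in\mathcal V_N(P)$, it is within $t$ of $m(Q)$ with probability at least $3/4$. It may be offline, randomized, and tuned to $P$.

For $Q\in\mathcal V_N(P)$, the $\chi^2$-divergence of $Q^{\otimes N}$ from $P^{\otimes N}$ is at most $e^{1/2}-1$. By the Cauchy–Schwarz inequality, every event $E$ satisfies
$$Q^{\otimes N}(E)\le P^{\otimes N}(E)+0.81\sqrt{P^{\otimes N}(E)}.\tag{3}$$
An event of probability at most $1/4$ under $P$ thus has probability less than $2/3$ under $Q$. This gives Le Cam's classical two-point bound:
$$\text{if an estimator based on $N$ observations has accuracy $t$ near $P$, then }\ \omega_P(N)\le 2t.\tag{4}$$

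## 3 Gradient methods and Newton methods

### 3.1 A stochastic gradient algorithm with step decay

#### 3.1.1 Definition of the algorithm

Let $n$ be the sample size, and let $m_0$ be a deterministic point with $\|m_0-m\|\le R$. We run (1) with
$$\gamma_k=R\,2^{-\lfloor k/T\rfloor},\qquad T=\lfloor n/J\rfloor,\qquad J=\lceil 2\log_2n\rceil,\tag{5}$$
and return the last iterate. Schedules of this type are well known [6, 9]. This one depends only on $n$ and $R$.

#### 3.1.2 Convergence results

**Theorem 1.** *There is $c_p>0$, depending only on $p$, with the following property. Suppose Assumptions 1 and 2 hold, $n\ge3$, and*
$$1\le N\le c_p\,\frac{n^{3/4}}{(\ln n)^{9/4}}.$$
*Then, with probability at least $1-1/n$, the algorithm defined by (1) and (5) satisfies*
$$\|m_n-m\|\le 20\,\omega_P(N)+\frac{10R}{n}.$$

Together with (4), this is a lower bound for every competing method.

**Corollary 1.** *If some estimator based on $N$ observations has accuracy $t$ near $P$, and if $n\ge3$ satisfies $n/(\ln n)^3\ge CN^{4/3}$, then $\|m_n-m\|\le40t+10R/n$ with probability at least $1-1/n$.*

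Here is an informal account of the exponent. Take the target accuracy as the unit of length, and put $\eta\asymp N^{-1/2}$ and $w=\mathbb E[1/(1+\|X-m\|)]$. If reweightings cannot move the median, then $G$ has slope at least of order $\eta\sqrt w$ in every direction. The usual convex analysis then requires $1/(\eta^2w)$ observations, which can be as large as $N^{3/2}$.

When $w$ is small, $G$ may have a long, narrow valley. We show that the stability of the median also limits the bias caused by oscillations across this valley. Steps of size $\eta^2/w$ are then harmless, and $\sqrt w/\eta^3$ observations suffice. The smaller of the two counts is always at most $\eta^{-8/3}\asymp N^{4/3}$.

### 3.2 An extremal distribution

#### 3.2.1 Definition of the distribution

Let $p\ge7$, let $\varepsilon>0$ be small, and let $A\ge1$ and $\Lambda>0$. Put $\sigma=\varepsilon^{20}/A$. We define $P_\varepsilon$ as the law of
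$$X=\Lambda\varrho\,(\Theta+\sigma W),$$
where $W$ is uniform on the unit ball and independent of the pair $(\varrho,\Theta)$, which is drawn as follows.

| Type | Probability | $\varrho$ | $\Theta$ |
|---|---|---|---|
| far | $1-\varepsilon-\varepsilon^2$ | $A\varepsilon^{-4}/\sigma$ | uniform on the unit sphere of $e_1^\perp$ |
| axial | $\varepsilon/2$ | $1$ | $e_1$ |
| axial | $\varepsilon/2$ | $3$ | $-e_1$ |
| spherical | $\varepsilon^2$ | $1$ | uniform on the unit sphere of $\mathbb R^p$ |

This law has a bounded density, so Assumptions 1′ and 2 hold. Since $\Theta+\sigma W$ is symmetric, $\mathbb E[u_0]=0$ and $m=0$. The condition number of $H(m)$ is of order $1/\varepsilon$ (Section 5.3). We set
$$R=\Lambda/100,\qquad \ell=\ln(1/\varepsilon).$$

The axial observations create a valley along $e_1$, and the spherical ones locate the median in it. The far observations move the iterates across the valley. Because the valley widens towards $-e_1$, this motion produces a drift away from the median. Noise-induced drift towards flatter regions is known in overparametrized learning [1, 17].

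#### 3.2.2 Convergence results

In the next two theorems, $\varepsilon$ is smaller than a constant depending only on $p$.

**Theorem 2.** *Run (1) under $P_\varepsilon$ from $m_0=-Re_1$. The steps may depend on $P_\varepsilon$, on $n$ and on the past observations. Suppose that either*

1. *$\gamma_k\le R$ for all $k$, or*
2. *$(\gamma_k)$ is non-increasing and $\gamma_0\le AR$.*

*If $n\le c\,\varepsilon^{-4}/\ell$, then with probability at least $1-4\varepsilon^{1/20}$, every convex combination of $m_0,\dots,m_n$ is at distance more than $R/2$ from $m$ in its first coordinate.*

The constants do not depend on $A$, which can be taken arbitrarily large.

**Theorem 3.** *(a) For $N\ge C\varepsilon^{-3}$, we have $\omega_{P_\varepsilon}(N)\le CR\,(N\varepsilon^3)^{-1/2}$.*

*(b) Let $\Lambda$ be large enough in terms of $p,\varepsilon,A,\beta$. Run (2) with $c_\beta=\Lambda^{-2}$ and $H_0=C_0\ell(\varepsilon\Lambda)^{-1}I_p$, for a suitable $C_0$ depending only on $p$. For every starting point within $R$ of $m$ and every $n\in[\varepsilon^{-3},\varepsilon^{-4}]$, with probability at least $0.95$,*
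$$\|\hat m_n-m\|\le CR\sqrt{\frac{\ell}{n\varepsilon^3}}.$$

By (3) and part (a), when $n\ge C\varepsilon^{-3}$ the bound in (b) is also, up to a constant, an accuracy near $P_\varepsilon$ in the sense of Section 2.3.

### 3.3 Comparison of the methods

Under $P_\varepsilon$, the three theorems give the following sample sizes for reducing the error from $R$ to $R/4$.

| Method | Sample size |
|---|---|
| SN | $C\varepsilon^{-3}\ell$ suffices |
| Gradient algorithm with steps (5) | $C\varepsilon^{-4}\ell^3$ suffices |
| Any steps and averaging allowed in Theorem 2 | $c\,\varepsilon^{-4}/\ell$ is necessary |

Take $n=\lfloor c\varepsilon^{-4}/\ell\rfloor$ and $N=C\varepsilon^{-3}$ with $C$ large. Then $20\,\omega_{P_\varepsilon}(N)+10R/n<R/2$, and we obtain the following.

**Corollary 2.** *For $p\ge7$, the conclusion of Theorem 1 is false with $N=C(n\ln n)^{3/4}$, even under Assumption 1′. It remains false with any steps and averaging allowed in Theorem 2.*

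Thus SN already achieves the largest possible polynomial gain over gradient algorithms.

**Remark 3.1.** Theorem 2 concerns the recursion (1), and does not cover momentum, coordinatewise steps or variance reduction. The law $P_\varepsilon$ is a worst case and is not meant to model typical data. We have not optimized the logarithms or the dependence on $p$.

## 4 Confidence intervals and tests

Consider a confidence set based on $N$ observations, with coverage at least $0.95$ under every $Q\in\mathcal V_N(P)$. Suppose that under $P$ its diameter is at most $t$ with probability at least $0.8$. By (3), under each such $Q$ it has diameter at most $t$ and contains both $m(P)$ and $m(Q)$ with positive probability. Hence $\omega_P(N)\le t$. By Theorem 1, the gradient algorithm with about $N^{4/3}$ observations is then within $20t+10R/n$ of the median.

Conversely, the asymptotic intervals can fail over this whole range of sample sizes. Under $P_\varepsilon$, inequality (16) below gives
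$$H(m)^{-1}\Sigma(m)H(m)^{-1}\preceq CR^2\varepsilon^{-3}I_p.$$
Consider the $95\%$ Wald interval for $e_1^Tm$ that uses the exact asymptotic variance and is centered at any estimate of Theorem 2. For $C\varepsilon^{-3}\le n\le c\varepsilon^{-4}/\ell$, its half-length is below $R/2$, so its coverage is at most $4\varepsilon^{1/20}$. The associated test rejects the true hypothesis with probability tending to one as $\varepsilon\to0$.

## 5 Proofs

We translate so that $m=0$. Then $G\ge G(0)=0$ and $\mathbb E[u_0]=0$. We write $\Sigma=\Sigma(0)$ and $\partial_aG=\langle\nabla G,a\rangle$, and $\mathcal F_k$ denotes the past at time $k$. Put
$$d_h=\|X-h\|-\|X\|,\qquad B_h=d_h+\langle u_0,h\rangle.$$
Then $\mathbb E[B_h]=G(h)$, and direct computation gives
$$B_h=\frac{\|h\|^2-d_h^2}{2\|X\|}=\frac12\|X-h\|\,\|u_h-u_0\|^2\ge0.\tag{6}$$
For a bounded function $f=f(X)>-1$, the median $m_f$ of the law proportional to $(1+f)P$ minimizes
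$$G_f(h)=\mathbb E[(1+f)d_h]=\mathbb E[(1+f)B_h]-\mathbb E[f\langle u_0,h\rangle].\tag{7}$$

### 5.1 Proof of Theorem 1

Let $\eta=1/(3\sqrt N)$ and $r=\omega_P(N)$, which we may assume finite. Call $f$ a *tilt* if $|f|\le1/3$ and $\mathbb E[f^2]\le\eta^2$. The corresponding law belongs to $\mathcal V_N(P)$, so
$$\|m_f\|\le r\quad\text{for every tilt } f.$$
This is the only property of $r$ that we use.

#### 5.1.1 Geometry of the function to minimize

Let $\xi=1/(1+\|X\|)$ and $w=\mathbb E[\xi]$. Part (e) below says that $G$ has at most one flat direction, a feature also exploited in [5].

**Lemma 1.**

* *(a) $\|u_h-u_0\|\le2(1+\|h\|)\xi$ and $\|\Pi_hh\|\le\|X\|\,\|u_h-u_0\|$.*
* *(b) $\langle\nabla G(h),h\rangle=\frac12\mathbb E\big[(\|X\|+\|X-h\|)\|u_h-u_0\|^2\big]$.*
* *(c) If $\|h\|\ge1$, then $\|\nabla G(h)\|^2\le4w\langle\nabla G(h),h\rangle$.*
* *(d) $\mathbb E[\xi d_h^2]\ge w\|h\|^2-2G(h)$.*
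* *(e) If $1\le\|h\|\le10$ and $\|h'\|\le10$, then $w\operatorname{dist}(h',\mathbb Rh)^2\le C(G(h)+G(h'))$.*

*Proof.* Parts (a) and (b) follow from
$$\|u_h-u_0\|\le2\min(1,\|h\|/\|X\|),\qquad h=\|X\|u_0-\|X-h\|u_h,\qquad \nabla G(h)=\mathbb E[u_0-u_h].$$
Part (c) follows from (b) and the Cauchy–Schwarz inequality, since $\|X\|+\|X-h\|\ge1/(2\xi)$. Part (d) follows from the first expression in (6).

For (e), let $M=\mathbb E[\xi\Pi_0]$. The second expression in (6) gives $B_x\ge\|\Pi_0x\|^2/(2\|X-x\|)$, so $x^TMx\le20G(x)$ for $\|x\|\le10$. Write $h'=\alpha h+y$ with $y\perp h$. Then $|\alpha|\le10$ and $\|y\|\le10$. By Bessel's inequality,
$$w\|y\|^2\le y^TMy+\|y\|^2\,\frac{h^TMh}{\|h\|^2}\le C(G(h)+G(h')).\qquad\square$$

Let $v$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue $\sigma_1$. Since $\operatorname{tr}\Sigma=1$, we have $\sigma_1\ge1/p$.

**Lemma 2.** *If $r\le1/2$, then $w\ge\eta/(4p)$, and $G(h)\ge c\eta\sqrt w\,\|h\|$ for $\|h\|\ge1$.*

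*Proof.* For the tilt $f=\eta\langle u_0,v\rangle$ we have $\mathbb E[(1+f)u_{m_f}]=0$. By Lemma 1(a),
$$\eta\sigma_1=\big\|\mathbb E[(1+f)(u_0-u_{m_f})]\big\|\le4w.$$

Next let $\|h\|=1$ and $t=\min(1/3,\eta/\sqrt w)$. Then $f=-t\xi d_h$ is a tilt. By Lemma 1(d),
$$-tw/2\le G_f(m_f)\le G_f(h)\le(1+2t)G(h)-tw.$$
Thus $G(h)\ge 3tw/10\ge c\eta\sqrt w$. Convexity extends the bound to $\|h\|\ge1$. $\square$

The next lemma places a radial quadratic function between the slopes of $G$ on two parallel discs. It will turn information in one transverse direction into information in all of them.

**Lemma 3.** *Let $o\in\mathbb R^p$, and let $a$ be a unit eigenvector, with eigenvalue $\lambda$, of*
$$\mathcal H_o=\mathbb E\left[\frac{\Pi_o}{\max(1,\|X-o\|)}\right].$$
*There is $q\in\mathbb R$ such that, for all $y\perp a$ with $\|y\|\le1/10$,*
$$\partial_aG(o-2a+y)-3\lambda\|y\|^2\ \le\ \partial_aG(o)+q\|y\|^2\ \le\ \partial_aG(o+2a+y)+3\lambda\|y\|^2.$$

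*Proof.* Write $X-o=x_1a+x'$ with $x'\perp a$. Put $D=\|X-o\|$, $t=\|y-x'\|^2$, $t_0=\|x'\|^2$, and
$$\psi(s,t)=\frac{s-x_1}{\sqrt{(s-x_1)^2+t}},$$
so that $\partial_aG(o+sa+y)=\mathbb E[\psi(s,t)]$. Define
$$F(y)=-\frac{x_1}{D}-\frac{x_1\langle x',y\rangle}{D^2\max(1,D)}+q_X\|y\|^2.$$
Here $q_X=x_1/(2D^3)$ if $D\ge1$. If $D<1$, we take $q_X=2$ when $x_1\ge0$ and $q_X=-2$ otherwise. The middle term has expectation $y^T\mathcal H_oa=0$, so $\mathbb E[F(y)]=\partial_aG(o)+q\|y\|^2$ with $q=\mathbb E[q_X]$.

**Case $D\ge1$.** Here $F(y)=\psi(0,t_0)+\partial_t\psi(0,t_0)(t-t_0)$. Between $t_0$ and $t$ we have $|\partial_t^2\psi(0,\cdot)|\le\frac34(3D/4)^{-4}$. Moreover $(t-t_0)^2\le2\|y\|^2(t+t_0)$. Therefore
$$|F(y)-\psi(0,t)|\le3\|y\|^2(t+t_0)/D^3.$$
For $|s|\le2$ we have $\partial_s\psi(s,t)\ge t/(4D)^3$. Hence both $\psi(2,t)-\psi(0,t)$ and $\psi(0,t)-\psi(-2,t)$ are at least $t/(32D^3)\ge3\|y\|^2t/D^3$. It follows that
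$$\psi(-2,t)-3\|y\|^2t_0/D^3\le F(y)\le\psi(2,t)+3\|y\|^2t_0/D^3.$$

**Case $D<1$.** By reflection we may assume $x_1\ge0$. With $S=\|x'\|/D$,
$$1+F(y)\ge \frac{S^2}2-S\|y\|+2\|y\|^2\ge\frac{S^2}4+\|y\|^2\ge\frac t8\ge1+\psi(-2,t).$$
Also $F(y)\le\|y\|+2\|y\|^2\le1/\sqrt5\le\psi(2,t)$.

Take expectations, and use $\mathbb E[t_0D^{-3}\mathbf 1_{D\ge1}]\le a^T\mathcal H_oa=\lambda$. $\square$

#### 5.1.2 Control of the drift along a valley

For $\rho>0$ and a small constant $c_0$, define
$$w(\rho)=\mathbb E\left[\frac{\rho}{\rho+\|X\|}\right],\qquad
\Gamma(\rho)=c_0\,\rho\max\left\{\eta\sqrt{w(\rho)},\ \frac{\eta^2}{w(\rho)}\right\}.$$

**Lemma 4.** *One can choose $c_0$, depending only on $p$, so that the following holds. Let $\rho>0$ satisfy $\rho\ge2r$, and let $\|x\|=8\rho$ and $G(x)\le\Gamma(\rho)$. There are a unit vector $a$ with $\langle a,x\rangle>0$ and a number $b\ge c\eta\sqrt{w(\rho)}$ such that, whenever $G(h)\le\Gamma(\rho)$:*

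* *(i) if $\|h\|\le10\rho$, then $\operatorname{dist}(h,\mathbb Ra)\le\rho/10$;*
* *(ii) if $\|h-x\|\le\rho$, then $\partial_aG(h)\ge b$ and $\mathbb E\langle u_h,a\rangle^2\le Cb/\eta$.*

*Proof.* By scaling, take $\rho=1$, so that $r\le1/2$ and $w(\rho)=w$. Let $\nu$ be a sufficiently small constant depending on $p$. Until the last line, $c$ and $C$ do not depend on $\nu$. Put
$$\theta=\nu\eta,\qquad \delta=\nu\theta^2/w,\qquad \zeta=\sqrt{\delta/w}=\sqrt\nu\,\theta/w.$$
Choose $c_0\le\nu^3$ smaller than the constant of Lemma 2. Since $G(x)\le\Gamma(1)$, the maximum defining $\Gamma(1)$ must be its second term, so $\Gamma(1)\le\delta$. Lemma 2 gives $w\ge c\eta$ and $c\eta\sqrt w\le\delta$. Consequently
$$\theta\le C\nu w,\qquad \delta\le C\nu w,\qquad \zeta\le C\nu,\qquad w\le C\nu.\tag{8}$$

**Choice of a base point.** Let $z=x/8$, and let $o$ minimize $G$ on the hyperplane $\langle h,z\rangle=4$. Then $\nabla G(o)=b_0z$ for some $b_0$. By convexity and Lemma 2,
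$$c\eta\sqrt w\le G(o)\le\langle\nabla G(o),o\rangle=4b_0=\langle\nabla G(o),x-o\rangle\le G(x)\le\delta.\tag{9}$$
We have $G\le\delta$ on the segment $[4z,o]$. By Lemma 1(e), every point of this segment within distance $1$ of $4z$ is within $C\zeta<1$ of $4z$. Hence $\|o-4z\|\le C\zeta$, and in particular $4\le\|o\|\le5$.

**Choice of the direction.** Let $a$ be a unit eigenvector of $\mathcal H_o$ for its smallest eigenvalue $\lambda$, with $\langle a,o\rangle\ge0$. We can write $\mathcal H_o=w'I_p-M'$, where $M'\succeq0$ has trace $w'\ge w/5$. All the other eigenvalues of $\mathcal H_o$ are therefore at least $w/10$.

Since $\|X\|\le6\max(1,\|X-o\|)$, Lemma 1(a) and (b) give $o^T\mathcal H_oo\le12\langle\nabla G(o),o\rangle=48b_0$. Thus
$$\lambda\le3b_0,\qquad \big\|a-o/\|o\|\big\|^2\le Cb_0/w,\qquad \|a-z\|\le C\zeta.\tag{10}$$
On the ball $\|h\|\le10$, the distances to the lines $\mathbb Rx$, $\mathbb Ra$ and $o+\mathbb Ra$ differ by at most $C\zeta$. By Lemma 1(e), all three are at most $C\zeta$ when $G(h)\le\delta$. This proves (i).

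**Lower bound on the drift.** Choose the sign of $v$ so that $\langle v,a\rangle\ge0$, and consider the tilt $f=\theta\langle u_0,v\rangle$. Note that $|G_f(h)-G(h)|\le\theta\|h\|$.

We minimize $G_f$ on the hyperplane $\{o-2a+y:y\perp a\}$. The segment $[0,x]$ meets it at a point where $\|y\|\le C\zeta$ and $G_f\le C\nu w$. Where $\|y\|=1/10$, Lemma 1(e) and (8) give $G_f\ge cw$. By convexity, the minimum is attained at some $h_*=o-2a+y_*$ with $\|y_*\|<1/10$. In particular $1\le\|h_*\|\le3$.

At this point $\nabla G_f(h_*)=\mu a$. We have $\mu\ge0$, because $\langle\nabla G_f(h_*),h_*-m_f\rangle\ge0$ and $\langle a,h_*-m_f\rangle>0$. By Lemma 1(a), the vector $g=\nabla G(h_*)$ satisfies
$$g=\mu a+\mathbb E[fu_{h_*}]=\mu a+\theta\sigma_1v+e,\qquad\|e\|\le8\theta w.$$
Taking scalar products with $v$ and $a$, and using (8) and (9), we obtain
$$\|g\|\ge\frac{\theta}{2p},\qquad \partial_aG(h_*)\ge-8\theta w\ge-Cb_0.\tag{11}$$

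We now show that $y_*$ is not small. Write $h_*=\alpha x+y'$ with $y'\perp x$. Then $0\le\alpha\le1/2$ and $\|y'\|\le\|y_*\|+C\zeta$. From $\langle g,x-h_*\rangle\le\delta$ we get $\langle g,h_*\rangle\le\delta+2\|g\|\,\|y'\|$. Lemma 1(c) yields
$$\frac\theta{2p}\le\|g\|\le\frac{4w\delta}{\|g\|}+8w\|y'\|\le C\sqrt\nu\,\theta+8w\|y_*\|.$$
Hence $\|y_*\|\ge c\theta/w$. The left inequality of Lemma 3 at $y_*$, together with (10) and (11), gives $q\|y_*\|^2\ge-Cb_0$. Therefore
$$q\ge-Cb_0w^2/\theta^2.$$

Let $\|h-x\|\le1$ and $G(h)\le\delta$. Then $h=o+sa+y$ with $s\ge2$, $y\perp a$ and $\|y\|\le C\zeta$. By convexity and the right inequality of Lemma 3,
$$\partial_aG(h)\ge\partial_aG(o+2a+y)\ge b_0\langle z,a\rangle-Cb_0\left(\frac{w^2}{\theta^2}+1\right)\zeta^2\ge b_0(1-C\nu).$$
We take $b=b_0/2$, which is at least $c\eta\sqrt w$ by (9).

**Upper bound on the variance.** Now use the tilt $f=\theta\langle u_0,o\rangle/5$. By (7), the inequality $G_f(m_f)\le G_f(o)$ implies
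$$\frac\theta5\big(o^T\Sigma o-o^T\Sigma m_f\big)\le\frac43G(o)-\frac23G(m_f).$$
Write $m_f=\alpha o+y$ with $y\perp o$ and $|\alpha|\le1/8$. Since $\Sigma\preceq I_p$,
$$o^T\Sigma m_f\le\tfrac58\,o^T\Sigma o+\tfrac12\|y\|^2.$$
Lemma 1(e) and (8) give $\theta\|y\|^2/10\le\frac23(G(o)+G(m_f))$. It follows that $\frac{3\theta}{40}\,o^T\Sigma o\le2G(o)\le8b_0$. By (10) and Lemma 1(a), for $\|h\|\le10$,
$$\mathbb E\langle u_h,a\rangle^2\le C\left(\frac{b_0}\theta+\frac{b_0}w+w\right)\le\frac{Cb_0}\theta,$$
where the last step uses (8) and (9). Fixing $\nu$ completes the proof. $\square$

#### 5.1.3 Confinement of the iterates

The next lemma is a version of known last-iterate bounds. Its proof uses the moving comparison point of Zamani and Glineur [20], adapted to stochastic gradients by Liu and Zhou [18].

**Lemma 5.** *Run (1) with a constant step $\gamma$ from a deterministic point $m_0$. For all $z\in\mathbb R^p$ and $l\ge0$,*
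$$\mathbb E\exp\left(\frac{G(m_l)-G(z)}\gamma\right)\le e\sqrt{l+1}\,\exp\left(\frac{\|m_0-z\|^2}{2\gamma^2(l+1)}\right).$$

*Proof.* Let $\pi_k=1/(l-k+1)$, so that $\pi_{k+1}(1-\pi_k)=\pi_k$ for $k<l$. Starting from $z_0=z$ and $g_0=G(z)$, define
$$z_{k+1}=(1-\pi_k)z_k+\pi_km_k,\qquad g_{k+1}=(1-\pi_k)g_k+\pi_kG(m_k).$$
By convexity, $G(z_k)\le g_k$ and
$$\pi_{k+1}\langle\nabla G(m_k),m_k-z_{k+1}\rangle\ge\pi_{k+1}(G(m_k)-g_{k+1})=g_{k+1}-g_k.$$
Put $\Phi_k=\pi_k\|m_k-z_k\|^2/(2\gamma^2)+g_k/\gamma$, and let $U_{k+1}$ be the unit vector in (1). Expanding $\|m_{k+1}-z_{k+1}\|^2$ gives
$$\Phi_{k+1}\le\Phi_k+\frac{\pi_{k+1}}2+\frac{\pi_k}\gamma\langle U_{k+1}+\nabla G(m_k),m_k-z_k\rangle-\frac{\pi_k^2\|m_k-z_k\|^2}{2\gamma^2}.$$
By Hoeffding's lemma, $\mathbb E[e^{\Phi_{k+1}}\mid\mathcal F_k]\le e^{\Phi_k+\pi_{k+1}/2}$. To conclude, use $\sum_{k<l}\pi_{k+1}\le1+\ln(l+1)$ and $G(m_l)\le g_l+\|m_l-z_l\|\le\gamma(\Phi_l+1/2)$. $\square$

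We return to the schedule (5), and put $L=\ln n$ and $\gamma^{(j)}=R2^{-j}$. Apply Lemma 5 conditionally on the start of each stage, once with $z=m_{jT}$ and once with $z=0$. By Markov's inequality and a union bound, with probability at least $1-2n^{-2}$,
$$\begin{aligned}
G(m_k)&\le G(m_{jT})+10\gamma^{(j)}L&&\text{whenever } jT\le k\le n,\\
G(m_{(j+1)T})&\le\frac{\|m_{jT}\|^2}{2\gamma^{(j)}T}+5\gamma^{(j)}L&&\text{whenever }(j+1)T\le n.
\end{aligned}\tag{12}$$
In the first line we summed the errors $5\gamma^{(i)}L$ over the stages $i\ge j$.

#### 5.1.4 Descent and conclusion

Let $\rho_*=\max(2r,R/n)$. Both $w(\rho)$ and $\rho/w(\rho)$ are non-decreasing. Hence $\Gamma$ is continuous and non-decreasing, and $\Gamma(t\rho)\le t^{3/2}\Gamma(\rho)$ for $t\ge1$. For $\rho\ge\rho_*$,
$$c_0\eta^{4/3}\rho\le\Gamma(\rho)\le C\eta\rho,\qquad \frac{\rho}{\eta\sqrt{w(\rho)}}\le C\eta^{-8/3}\Gamma(\rho).\tag{13}$$
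The upper bound on $\Gamma$ follows from Lemma 2 at scale $\rho$. The other two bounds follow from $\max(s,t)\ge s^{2/3}t^{1/3}$ and $\max(s,t)\ge s^{1/3}t^{2/3}$.

**One descent.** Let $C_1\ge21$ be a large constant. Call a time $i<n$ *active* if $\rho=\|m_i\|/8$ satisfies
$$\rho\ge\rho_*,\qquad C_1\gamma_iL\le\Gamma(\rho),\qquad G(m_k)\le\Gamma(\rho)\ \text{ for all } k\in[i,n].$$
Let $i'$ be the first $k>i$ with $\|m_k-m_i\|>\rho$, or $i'=n$ if there is none. We claim that, with probability at least $1-n^{-2}$, every active time satisfies
$$\sum_{k=i}^{i'-1}\gamma_k\le C\eta^{-8/3}\Gamma(\rho),\qquad \max_{i\le k\le i'}\|m_k\|\le9\rho,\qquad \|m_{i'}\|\le7.5\rho\ \text{ unless } i'=n.\tag{14}$$

Condition on a value of $m_i$ compatible with $i$ being active, and take $a,b$ from Lemma 4. Let $\mu=30L/\rho$. By (13), for $k\ge i$ we have $\gamma_k\le\rho/10$ and $\mu\gamma_k\le C\eta/C_1$. Use Lemma 4(ii) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$. They show that
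$$\exp\Big(\mu\langle a,m_k-m_i\rangle+\frac{\mu b}2\sum_{l=i}^{k-1}\gamma_l\Big),$$
stopped on leaving $\{h:\|h-m_i\|\le\rho,\ G(h)\le\Gamma(\rho)\}$, is a supermartingale. By the maximal inequality, outside an event of probability $n^{-3}$, if $i$ is active then
$$\langle a,m_{i'}-m_i\rangle+\frac b2\sum_{k=i}^{i'-1}\gamma_k\le\frac\rho{10}.$$
Since $\|m_{i'}-m_i\|\le1.1\rho$, this and (13) give the first part of (14).

Suppose $\|m_{i'}-m_i\|>\rho$. By Lemma 4(i), the component of $m_{i'}-m_i$ orthogonal to $a$ has norm at most $\rho/5$. The component along $a$ therefore has size at least $0.8\rho$, and the last display forces it to be negative. Thus $0\le\langle a,m_{i'}\rangle\le7.2\rho$ and $\|m_{i'}\|\le7.3\rho$. A union bound over $i$ proves the claim.

**Induction over the stages.** We work on the event where (12) and (14) hold. It has probability at least $1-3n^{-2}\ge1-1/n$. By choosing $c_p$ small, we ensure that
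$$T\ge C_2L^2\eta^{-8/3},\tag{15}$$
where $C_2$ is as large as needed in terms of $p$ and $C_1$. Define
$$M_j=C_1\gamma^{(j)}L,\qquad \rho_j=\min\{\rho\ge\rho_*:\Gamma(\rho)\ge M_j\}\quad(j\ge0),\qquad \rho_{-1}=R/10.$$
Let $j_*$ be the first $j\ge0$ with $\rho_j=\rho_*$. By (13) and (15), $\Gamma(\rho_*)\ge c_0\eta^{4/3}R/n\ge M_{J-1}$, so $j_*\le J-1$. For $0\le j<j_*$ we have $\Gamma(\rho_j)=M_j$. In particular $\rho_{j-1}\le C\eta^{-4/3}M_j$ for $0\le j\le j_*$.

We prove by induction on $j\le j_*$ that
$$G(m_k)\le M_j\ \text{ for } jT\le k\le n,\qquad \|m_k\|\le10\rho_j\ \text{ for }(j+1)T\le k\le n.$$

For $j=0$ we have $G(m_0)\le R=\gamma^{(0)}$. For $j\ge1$ we have $\|m_{(j-1)T}\|\le10\rho_{j-2}$, so the second line of (12) and (15) give $G(m_{jT})\le11\gamma^{(j)}L$. In both cases the first line of (12) proves the first assertion.

Consequently every time $i\in[jT,n)$ with $\|m_i\|\ge8\rho_j$ is active. Start at $i=jT$, where the norm is at most $10\rho_{j-1}$, and repeat the move $i\mapsto i'$ while the norm is at least $8\rho_j$. Each completed move multiplies the norm by at most $15/16$. Since $\|m_{jT}\|\le(n+1)R\le2n^2\rho_*$, there are at most $CL$ moves.

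Each move has $\rho\le\frac54\rho_{j-1}$, so $\Gamma(\rho)\le CM_j$; for $j=0$ this follows from (13). By (14) and (15), the steps used in all these moves sum to at most
$$CL\eta^{-8/3}M_j<\gamma^{(j)}T.$$
Thus the norm falls below $8\rho_j$ before time $(j+1)T$. Whenever it later crosses this level upwards, it is at most $8.1\rho_j$. By (14) it then stays below $10\rho_j$ until it returns below $8\rho_j$ or time $n$ is reached. This proves the second assertion.

Taking $j=j_*$ gives $\|m_n\|\le10\rho_*\le20r+10R/n$. $\square$

### 5.2 Proof of Theorem 2

By scaling, take $\Lambda=1$, so that $R=1/100$. All iterates satisfy $\|m_k\|\le A\varepsilon^{-4}$. On this ball, a far observation has $\|u_h-\Theta\|\le C\sigma$. The other observations, which we call *near*, have norm at most $4$.

Write $h=(s,y)\in\mathbb R\times\mathbb R^{p-1}$, and put
$$Y=\sqrt{1+\|y\|^2},\qquad \varphi(y)=1+Y^{-2},\qquad K=20\ell,\qquad V(h)=e^{Ks}\varphi(y).$$
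The Laplacian of $\varphi$ equals $-2(p-1)Y^{-4}+8\|y\|^2Y^{-6}\le-4Y^{-4}$. For $\Theta$ uniform on the unit sphere of $\mathbb R^{p-1}$, the mean value formula therefore gives
$$\mathbb E[\varphi(y+\gamma\Theta)]\le\varphi(y)-c\min(\gamma,Y)^2Y^{-4}\qquad\text{for every }\gamma>0.\tag{$*$}$$
Call a step $\gamma$ *moderate at $h$* if $\gamma\le\max(R,Y/K^2)$.

#### 5.2.1 A one-step inequality

We claim that, for $s\le-R/2$, $\|h\|\le A\varepsilon^{-4}$ and $\gamma\le A$,
$$\mathbb E\big[V(h+\gamma u_h)\,\mathbf 1\{\gamma\text{ is moderate or }X\text{ is far}\}\big]\le(1+CK^2\varepsilon^4)V(h)+\varepsilon^9.\tag{$**$}$$

For a far observation, replacing $u_h$ by $\Theta$ moves the new point by at most $C\varepsilon^{20}$ and changes $V$ by at most $\varepsilon^{19}$. So $(*)$ proves the claim when $\gamma$ is not moderate. Assume from now on that $\gamma$ is moderate, which implies $\gamma\le Y/100$.

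**Case $s<-1/2$.** The new first coordinate is at most $-0.49$. This is clear if $X$ is far or $\gamma\le R$. Otherwise $Y\ge RK^2$, so $\|X-h\|\ge Y/2$ and the step covers a fraction at most $2/K^2$ of the segment $[h,X]$. Hence $V(h+\gamma u_h)\le2e^{-0.49K}\le\varepsilon^9$.

**Case $s\ge-1/2$.** Let $u=(u_1,u')$ be the unit vector from $h$ to a point of norm at most $4$. Then $|u_1|\le\min(1,C/Y)$, so $\gamma|u_1|\le R$. Thus $e^{K\gamma|u_1|}\le E_Y$, where $E_Y=\varepsilon^{-1/5}$ if $Y<K^2$ and $E_Y=e$ otherwise. Taylor's formula gives
$$\frac{V(h+\gamma u)}{V(h)}\le1+\gamma\left(Ku_1+\frac{\langle\nabla\varphi(y),u'\rangle}{\varphi(y)}\right)+CE_Y\frac{K^2\gamma^2}{Y^2}.$$
The first-order term is always at most $CK\gamma/Y$.

We may replace the axial observations by $e_1$ and $-3e_1$, again at a cost of at most $\varepsilon^{19}$. For these two points, the values of $u_1$ sum to
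$$\frac{1-s}{\sqrt{(1-s)^2+\|y\|^2}}-\frac{3+s}{\sqrt{(3+s)^2+\|y\|^2}}\le-\int_{3/2}^{5/2}\frac{\|y\|^2\,dt}{(t^2+\|y\|^2)^{3/2}}\le-\frac{c\|y\|^2}{Y^3}.$$
For both points $\langle\nabla\varphi(y),u'\rangle\le2\|y\|^2Y^{-5}$, which is absorbed because $K$ is large.

We add the three types of observation. Up to the additive errors above, the expected relative increase of $V$ is at most
$$-\frac{c\gamma^2}{Y^4}-\frac{c\varepsilon K\gamma\|y\|^2}{Y^3}+\frac{C\varepsilon^2K\gamma}{Y}+\frac{C\varepsilon E_YK^2\gamma^2}{Y^2}.$$
There are two subcases.

* If $Y\ge K^2$, then $\gamma\le Y/K^2$, and the second term absorbs the last two.
* If $Y<K^2$, the last term is at most $C\varepsilon^{4/5}K^6\gamma^2Y^{-4}$, and half of the first term absorbs it. When $\|y\|\ge1$, the second term absorbs the third. When $\|y\|<1$, what remains is at most $C\varepsilon^2K\gamma-c\gamma^2\le CK^2\varepsilon^4$.

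This proves $(**)$.

#### 5.2.2 Control of large steps and conclusion

Write $m_k=(s_k,y_k)$. Let $\mathcal E_k$ be the event that none of the first $k$ updates combines a near observation with a step that is not moderate. Under the first condition of the theorem, $\mathcal E_n$ always holds.

Under the second condition, put $\Psi_k=\varphi(y_k/\gamma_k)-1\in(0,1]$. Since the steps do not increase, $\Psi_{k+1}\le\varphi(y_{k+1}/\gamma_k)-1$. Apply $(*)$ with unit step to far observations, and the bound $\|\nabla\varphi\|\le2Y^{-3}$ to near ones. This gives
$$\mathbb E[\Psi_{k+1}\mid\mathcal F_k]\le\Psi_k-c\Psi_k^2+C\varepsilon\Psi_k^{3/2}+C\sigma\le\Psi_k-\tfrac c2\Psi_k^2+C\varepsilon^4.$$
Hence $\sum_{k<n}\mathbb E[\Psi_k^2]\le C$. A step that is not moderate has $\Psi_k\ge1/(2K^4)$, so the expected number of such steps is at most $CK^8$. Each meets a near observation with probability at most $2\varepsilon$. Therefore $\mathbb P(\mathcal E_n^c)\le C\varepsilon K^8\le\varepsilon^{1/20}$.

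Let $\tau$ be the first time at which $s_k\ge-R/2$. We have $V(m_0)=2\varepsilon^{1/5}$ and $V(m_\tau)\ge\varepsilon^{1/10}$. Iterating $(**)$,
$$\varepsilon^{1/10}\,\mathbb P(\{\tau\le n\}\cap\mathcal E_n)\le\mathbb E\big[V(m_{n\wedge\tau})\mathbf 1_{\mathcal E_{n\wedge\tau}}\big]\le e^{CK^2\varepsilon^4n}\big(2\varepsilon^{1/5}+n\varepsilon^9\big).$$
If $n\le c\varepsilon^{-4}/\ell$ with $c$ small, the right-hand side is at most $3\varepsilon^{3/20}$. Thus $\mathbb P(\tau\le n)\le4\varepsilon^{1/20}$. When $\tau>n$, all the iterates and their convex combinations lie in the half-space $s<-R/2$. $\square$

### 5.3 Proof of Theorem 3

We work with $\Lambda=1$ until the last paragraph. Note that $\|X\|\ge0.99$.

#### 5.3.1 The Hessian, the covariance and the modulus

Let $\mathsf D=\operatorname{diag}(\varepsilon^2,\varepsilon,\dots,\varepsilon)$. We claim that, for $\|h\|\le1/10$,
$$H(h)\succeq c\,\mathsf D,\qquad \Sigma(h)\preceq C\varepsilon^{-1}\mathsf D.\tag{16}$$
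The second bound follows from $\mathbb E\langle u_h,e_1\rangle^2\le3\varepsilon$.

For the first, fix a unit vector $v$. Given that an observation is spherical, $|\langle\Theta,v\rangle|\le1/2$ with probability at least $3/7$, and then $|\langle u_h,v\rangle|\le0.7$. So the spherical observations contribute at least $c\varepsilon^2I_p$ to $H(h)$. For the axial ones, use $\|\Pi_hv\|=\|v\wedge u_h\|$ and
$$\|v\wedge(e_1-h)\|+\|v\wedge(3e_1+h)\|\ge4\|v\wedge e_1\|.$$
Their contribution to $v^TH(h)v$ is thus at least $c\varepsilon\|v\wedge e_1\|^2-C\sigma$. This proves (16). Since also $e_1^TH(0)e_1\le C\varepsilon^2$ and $\|H(0)\|\le C\varepsilon$, the condition number is of order $1/\varepsilon$.

Let $Q=(1+f)P_\varepsilon\in\mathcal V_N(P_\varepsilon)$. By (7) and (16), for $\|h\|\le1/10$,
$$G_f(h)\ge\frac12G(h)-\sqrt{\frac{h^T\Sigma h}N}\ge c\,h^T\mathsf Dh-C\sqrt{\frac{h^T\mathsf Dh}{N\varepsilon}}.$$
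This is positive on a sphere of radius $C(N\varepsilon^3)^{-1/2}$, provided that the radius is at most $1/10$. Since $G_f$ is convex and $G_f(0)=0$, part (a) follows.

#### 5.3.2 Convergence of the Newton estimates

We first study the recursion
$$x_{k+1}=x_k+S_k^{-1}U_{k+1},\qquad S_{k+1}=S_k+\Delta_{k+1},\qquad \Delta_{k+1}=\frac{\Pi Z_{k+1}Z_{k+1}^T\Pi}{\|X_{k+1}-x_k\|}.\tag{17}$$
Here $U_{k+1}$ is the unit vector from $x_k$ to $X_{k+1}$, and $\Pi=I_p-U_{k+1}U_{k+1}^T$. We take $\|x_0\|\le R=1/100$ and $S_0=\lambda_0I_p$, with $\lambda_0=C_0\ell/\varepsilon$. The argument uses the quadratic potential and the log-determinant bound of the online Newton step [14].

**Control of the potential.** Let $V_k=x_k^TS_kx_k$, and let $\tau$ be the first time at which $\|x_k\|>1/10$. We have
$$V_{k+1}=V_k+2\langle U_{k+1},x_k\rangle+U_{k+1}^TS_k^{-1}U_{k+1}+x_{k+1}^T\Delta_{k+1}x_{k+1}.$$
For $k<\tau$, averaging over $Z_{k+1}$ replaces $\Delta_{k+1}$ by $\bar\Delta=\Pi/\|X_{k+1}-x_k\|\preceq2I_p$. Moreover
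$$x_{k+1}^T\bar\Delta x_{k+1}\le\tfrac32x_k^T\bar\Delta x_k+6\|S_k^{-1}U_{k+1}\|^2.$$
Since $\|X-x_k\|\ge0.89\|X\|$, Lemma 1(a) and (b) give $x_k^TH(x_k)x_k\le\frac43\langle\nabla G(x_k),x_k\rangle$. Using $\lambda_0\ge1$ and (16), we obtain on $\{k<\tau\}$
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k+7\operatorname{tr}\big(S_k^{-1}\Sigma(x_k)\big)\le V_k+C\varepsilon^{-1}\operatorname{tr}\big(S_k^{-1}H(x_k)\big).$$

The increment of $\ln\det S_k$ is $\ln(1+\Xi)$, where $\Xi=\operatorname{tr}(S_k^{-1}\Delta_{k+1})$. Given $\mathcal F_k$ and $X_{k+1}$, this is a non-negative Gaussian quadratic form. Its mean $\bar\Xi$ is at most $2p/\lambda_0\le1/3$, and its second moment is at most $3\bar\Xi^2$. The conditional mean of $\ln(1+\Xi)$ is therefore at least $\bar\Xi/2$. By Jensen's inequality and $n\le\varepsilon^{-4}$,
$$\mathbb E\sum_{k<n\wedge\tau}\operatorname{tr}\big(S_k^{-1}H(x_k)\big)\le2\,\mathbb E\ln\det(S_{n\wedge\tau}/\lambda_0)\le2p\ln(1+2n/\lambda_0)\le C\ell.$$
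For $C_0$ large, this gives $\mathbb E[V_{n\wedge\tau}]\le\lambda_0R^2+C\ell/\varepsilon\le2\lambda_0R^2$. By Markov's inequality, $V_{n\wedge\tau}<\lambda_0/100$ with probability at least $0.98$. Since $S_k\succeq\lambda_0I_p$, this event forces $\tau>n$.

**Control of the smallest eigenvalue.** Keep in $S_{n\wedge\tau}$ only the terms that come from spherical observations. At each time, such a term has conditional mean at least $c\varepsilon^2I_p$ and conditional second moment at most $C\varepsilon^2$ in Frobenius norm. By Chebyshev's inequality for the associated martingale, $S_n\succeq cn\varepsilon^2I_p$ on $\{\tau>n\}$, outside an event of probability $C/(n\varepsilon^2)\le0.01$. With probability at least $0.97$, we conclude that
$$\|x_n\|^2\le\frac{C\lambda_0}{n\varepsilon^2}\le\frac{C\ell}{n\varepsilon^3}.\tag{18}$$

**Return to the SN algorithm.** Run (2) on the data $\Lambda X_k$ with the stated parameters. The pair $(\hat m_k/\Lambda,\Lambda S_k)$ follows (2) on the data $X_k$, with initial matrix $\lambda_0I_p$, increments $\alpha_k/\Lambda$ and regularization constant $1/\Lambda$.

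Let $\Lambda\to\infty$ along a sequence for which the rescaled starting points converge to some $x_0$. Almost surely $X_{k+1}\ne x_k$ for all $k$ in (17). By induction on $k$, the rescaled pair therefore converges almost surely to the solution of (17). By Fatou's lemma, the bound (18) with $C$ doubled eventually holds for $\hat m_n/\Lambda$ with probability at least $0.95$. The ball of starting points is compact and $n$ takes finitely many values, so one threshold on $\Lambda$ works for all of them. $\square$
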